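\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}
\pagestyle{plain}

\title{Secure and Private Retrieval from Non-Colluding Servers: Capacity for General Demands, Side Information, and Convex Privacy Requirements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines the capacity of symmetric private information retrieval for general demands, side information, and privacy requirements. A memoryless finite-alphabet database is replicated on $N$ non-colluding servers. An honest user holds one symbolwise function of the database, wants another, and must learn nothing else. Retrieval takes one round, the queries are independent of the data, and the error probability must vanish. Privacy may be specified by any expected-value constraints on continuous convex functions of the servers' posteriors. We give a single-letter formula for the capacity by showing that every scheme, linear or not, can be replaced by one in which each server returns a hash of a G\'acs--K\"orner common part and some masked bits. Under full privacy the formula has a closed form. Under weaker privacy it shows when the usual rate $1-1/N$ can be exceeded for $D$ out of $K$ independent uniform messages, given enough shared randomness. First, if each server may learn $\epsilon$ bits about a uniform demand from a transitive family with empty intersection, the capacity for small $\epsilon$ is $(1-1/N)/(1-\epsilon/(Ds))$, where $2^s$ is the spread of the family. Second, if the demand and $M<K-D$ side-information messages are uniformly chosen and only the demand is private, the capacity for $D<N$ is $\max\{1-1/N,\beta\}$, where $\beta=1-\binom{K-M}{D}/\binom{K}{D}$. When $D\le\beta N$, the rate $\beta$ needs no shared randomness.
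\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user read from a replicated database while hiding from each server what is being read~\cite{CGKS,SJ2017}. Symmetric PIR (SPIR) adds a security requirement, under which the user learns nothing beyond its request~\cite{GIKM}. With $N$ non-colluding servers, the capacity of SPIR, that is, the best ratio of desired to downloaded information, is $1-1/N$, and retrieval is impossible unless the servers share a secret key~\cite{SJ2019}.

The value $1-1/N$ has survived several changes of the model. It is the capacity when several messages are retrieved at once~\cite{WBU}. It is also the capacity when the user has private side information, unless that side information covers all the undesired messages~\cite{CWJ}. Recently, Issa and Heidarzadeh~\cite{IH} studied Secure and Private Structured-Subset Retrieval (SPSSR), where the demand comes from a known family of subsets. They proved that the capacity is $1-1/N$ for every family with empty intersection, although the family does matter when security is not required~\cite{IHP}. They left open the effect of unequal messages, relaxed privacy, and side information.

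Without security, each such variation has its own literature, including dependent messages~\cite{SJPC}, side information~\cite{Kadhe,WHS}, bounded leakage~\cite{LinMulti,Qian}, and server-dependent privacy~\cite{NMU}. With security, particular variations have been studied, such as differential privacy~\cite{Samy} and keys partly known to the user~\cite{WU}.

This leaves a general question: which features of the demands, the side information, and the privacy requirement can a secure scheme exploit, and by how much?

We answer it for one-round retrieval from a replicated memoryless database, with non-colluding servers, an honest user, data-independent queries, and vanishing error. Demands and side information are arbitrary symbolwise functions of the database. The privacy requirement is any member of a convex class that includes full, demand-only, individual, and differential privacy, as well as bounds on mutual information and maximal leakage.

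Theorem~\ref{thm:main} gives the capacity as a single-letter optimization. Each query of an arbitrary scheme can be summarized by a set and two numbers. These summaries obey explicit inequalities, and any summaries that obey the inequalities can be realized by a scheme that tells a server nothing beyond its own summary. This is why one argument covers all the privacy requirements in the class.

We then solve the optimization in three settings.
\begin{itemize}
\item Under full privacy, dependence among the candidate demands helps only through a G\'acs--K\"orner common part (Theorem~\ref{thm:full}). This explains the recurring value $1-1/N$.
\item Under a positive mutual-information budget, demand structure does matter. The spread of the family bounds the gain, and gives it exactly for uniform transitive families and small budgets (Theorem~\ref{thm:leak}).
\item Under demand-only privacy, with uniformly chosen demand and side information, the side information helps exactly above an explicit threshold. It can also replace the shared key (Theorem~\ref{thm:side}).
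\end{itemize}

The closest result in spirit is that of Lin et al.~\cite{LinSingle}, who reduced single-server weakly-private retrieval, without security, to an optimization of rate-distortion type.

\section{Problem Setup}

We write $[1:N]$ for $\{1,\dots,N\}$ and $x^+$ for $\max\{x,0\}$. Logarithms are to base two.

Let $X$ have a strictly positive distribution $P$ on a finite set $\cX$, and let $h\coloneqq H(X)$. Each of $N\ge2$ non-colluding servers stores $X^L$, a sequence of $L$ independent copies of $X$. For a function $Z$ of $X$, the sequence $Z^L$ is obtained by applying the function to each copy.

The user has a \emph{type} $T$, with a strictly positive prior $p$ on a finite set $\cT$. Each $t\in\cT$ specifies two functions $F_t$ and $Y_t$ of $X$. A user of type $t$ wants $F_t^L$ and already holds $Y_t^L$. We put $G_t\coloneqq(F_t,Y_t)$ and assume that $H(F_t|Y_t)>0$ for some $t$.

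A scheme has the following finite-valued components, and all parties follow it.
\begin{itemize}
\item The servers share a key $S$.
\item The user draws queries $Q=(Q_1,\dots,Q_N)$ from a distribution that depends on $T$. The variables $(T,Q)$, $X^L$, and $S$ are mutually independent. Thus the queries may depend on which side information the user holds, but not on its value.
\item On query $q_n$, server $n$ returns $A_n(q_n)$, an arbitrary function of $(X^L,S)$. We write $A(q)\coloneqq(A_n(q_n))_{n}$, $A_n\coloneqq A_n(Q_n)$, and $A\coloneqq A(Q)$.
\end{itemize}

We consider sequences of schemes with $L\to\infty$. The \emph{correctness condition} is that $F_T^L$ can be decoded from $(T,Q,A,Y_T^L)$ with error probability tending to zero. The \emph{security condition} is
\begin{equation}\label{eq:security}
I(X^L;A\mid G_T^L,T,Q)=o(L).
\end{equation}
Security is \emph{perfect} if the left side is zero.

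Let $\pi_n\coloneqq\Pr(T=\cdot\mid Q_n)$. By independence, this is also the posterior of $T$ given everything that server $n$ sees. A \emph{privacy requirement} is any collection of constraints
\begin{equation}\label{eq:privacy}
\sum_{n=1}^N\E[\varphi_n(\pi_n)]\le b,
\end{equation}
where each $\varphi_n$ is a continuous convex function on the probability simplex of $\cT$, possibly zero. The \emph{privacy condition} is that each constraint holds with a limit superior on its left side. Examples, each imposed separately at every server, are:
\begin{itemize}
\item mutual information at most $\epsilon$, with $\varphi(\pi)=\KL(\pi\|p)$ and $b=\epsilon$, where $\epsilon=0$ is called \emph{full privacy};
\item privacy of a function of $T$, with the same divergence applied to the laws of that function;
\item maximal leakage at most $\epsilon$, with $\varphi(\pi)=\max_t\pi(t)/p(t)$ and $b=2^\epsilon$;
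\item differential privacy, with $b=0$ and $\varphi(\pi)=\max_{t,t'}(\pi(t)/p(t)-2^\epsilon\pi(t')/p(t'))^+$.
\end{itemize}

Fix a privacy requirement and a \emph{shared-randomness ratio} $\rho\in[0,\infty]$. The \emph{optimal download cost} $\Delta^*$ is the infimum of
\[
\liminf_{L\to\infty}\frac1L\sum_{n=1}^NH(A_n|Q_n)
\]
over sequences that satisfy the three conditions and $\limsup H(S)/L\le\rho$. It is infinite if there are none. The \emph{capacity} is $R^*\coloneqq\sum_tp(t)H(F_t|Y_t)/\Delta^*$.

In the \emph{message model}, $X=(X_1,\dots,X_K)$ consists of independent uniform bits, so the database has $K$ messages of $L$ bits each. A type is a pair $(W,V)$ of disjoint subsets of $[1:K]$ with $|W|=D\ge1$. Its demand is $X_W$ and its side information is $X_V$, so $R^*=D/\Delta^*$. With $V=\emptyset$ and full privacy, this is the SPSSR problem of~\cite{IH} with its exact conditions relaxed to asymptotic ones.

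Our goals are to determine $\Delta^*$ in general and to find when the capacity exceeds $1-1/N$.

\section{Main Results}

For $B\subseteq\cT$, join two points of $\cX$ by an edge if $G_t$ takes the same value on them for some $t\in B$. Let $C_B$ be the connected component that contains $X$. This is the G\'acs--K\"orner common part~\cite{GK} of $(G_t)_{t\in B}$. It is a function of $G_t$ for every $t\in B$, and $C_\emptyset$ is equivalent to $X$.

A \emph{label} is a triple $\lambda=(B,c,e)$ with $B\subseteq\cT$, $0\le c\le h$, and $0\le e\le\min\{\rho,h\}$. Given labels $\lambda_n=(B_n,c_n,e_n)$ for $n\in[1:N]$, put
\[
\sigma\coloneqq\sum_ne_n-\max_ne_n=\min_j\sum_{n\ne j}e_n.
\]
The tuple $(t,\lambda_1,\dots,\lambda_N)$ is \emph{feasible} if $t\in B_n$ for all $n$ and, for every $J\subseteq[1:N]$,
\begin{equation}\label{eq:cut}
\sum_{n\notin J}c_n+\sigma\ \ge\ H\big(F_t\mid Y_t,(C_{B_n})_{n\in J}\big).
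\end{equation}
A joint distribution of $T\sim p$ and random labels $\Lambda_1,\dots,\Lambda_N$ is \emph{admissible} if the tuple is almost surely feasible and the posteriors $\Pr(T=\cdot\mid\Lambda_n)$ satisfy the privacy requirement. Its \emph{cost} is $\E\sum_n(c_n+e_n)$.

\begin{theorem}\label{thm:main}
For every instance of the problem in Section~II,
\begin{equation}\label{eq:main}
\Delta^*=\inf\ \E\sum_{n=1}^N(c_n+e_n),
\end{equation}
where the infimum is over admissible distributions. The cost of each admissible distribution is achieved by schemes that are perfectly secure and satisfy~\eqref{eq:privacy} at every $L$. If $\rho=0$, these schemes use no key.
\end{theorem}

The converse is proved in Section~\ref{sec:conv} and achievability in Section~\ref{sec:ach}. In the scheme, server $n$ learns that the type lies in $B_n$. It returns a hash of $C_{B_n}^L$ at rate $c_n$ and masked bits at rate $e_n$. The two rates are part of the label because a server also learns from the length of its own answer.

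\begin{remark}
The value~\eqref{eq:main} can be approximated with an explicit error. Divide the ranges of $c$ and $e$ into $m$ equal steps and round every label up. Rounding preserves~\eqref{eq:cut}, preserves privacy by Jensen's inequality, and adds at most $2Nh/m$ to the cost. On the rounded labels the problem is a finite-dimensional convex program, since each term of~\eqref{eq:privacy} is a sum of perspectives of $\varphi_n$.
\end{remark}

The next three theorems evaluate~\eqref{eq:main}. Their converses are in Sections~\ref{sec:convfull}--\ref{sec:convside}, and the matching distributions are in Section~\ref{sec:labels}.

\begin{theorem}\label{thm:full}
Assume full privacy, and let
\[
H_0\coloneqq\max_tH(F_t|Y_t),\quad H_1\coloneqq\max_tH(F_t|Y_t,C_{\cT}).
\]
If $\rho\ge H_1/(N-1)$, then
\[
\Delta^*=H_0+\frac{H_1}{N-1}.
\]
Otherwise $\Delta^*=\infty$.
\end{theorem}

\begin{remark}\label{rem:core}
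In the message model, $C_B$ is equivalent to $X_U$, where
\[
U\coloneqq\bigcap_{(W,V)\in B}(W\cup V)
\]
is called the \emph{core} of $B$. Indeed, no edge changes $X_U$, and any single coordinate outside $U$ can be changed along an edge. Theorem~\ref{thm:full} therefore gives the rates and key thresholds found for non-colluding servers in~\cite{SJ2019,WBU,CWJ,IH}. The same description of $C_B$ holds for dependent messages of unequal sizes, provided that every joint value has positive probability. For a family with empty intersection and no side information, the optimal cost is then $\frac{N}{N-1}\max_WH(X_W)$, however strong the dependence is.
\end{remark}

Next, consider the message model with $V=\emptyset$ and a family of candidate demands with empty intersection. Define
\begin{equation}\label{eq:spread}
s\coloneqq\min_{\emptyset\ne U\subseteq[1:K]}\frac1{|U|}\log\frac1{\Pr(U\subseteq W)}>0,
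\end{equation}
and let $U^*$ attain the minimum. The number $2^s$ is known in combinatorics as the \emph{spread} of the distribution of $W$~\cite{FKNP}. The family is \emph{transitive} if it is a single orbit of a group of permutations of $[1:K]$.

\begin{theorem}\label{thm:leak}
In this setting, require $I(W;Q_n)\le\epsilon$ for every $n$, and let $\rho\ge D/(N-1)$.
\begin{itemize}
\item[(i)] For every family and prior,
\begin{equation}\label{eq:leak}
\Delta^*\ge D+\frac{(D-N\epsilon/s)^+}{N-1}.
\end{equation}
\item[(ii)] For a transitive family with uniform prior and $0\le\epsilon\le s|U^*|/N$, equality holds, so
\[
R^*=\frac{1-1/N}{1-\epsilon/(Ds)}.
\]
\item[(iii)] For the family of all $D$-subsets with uniform prior and every $\epsilon\ge0$,
\[
\Delta^*=D+\frac{(D-Ng^{-1}(\epsilon))^+}{N-1}.
\]
Here $g$ linearly interpolates $g(k)=\sum_{i=0}^{k-1}\log\frac{K-i}{D-i}$, $k=0,\dots,D$, and $g^{-1}(\epsilon)\coloneqq D$ for $\epsilon>g(D)$.
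\end{itemize}
\end{theorem}

\begin{remark}\label{rem:indiv}
The independence from the demand family proved in~\cite{IH} fails for arbitrarily small positive $\epsilon$. The full family has $s=\log(K/D)$, while a partition into $K/D$ blocks has $s=\frac1D\log(K/D)$. For small $\epsilon$, the same leakage thus saves $D$ times as much download for the partition. Not every relaxation helps, however. If the requirement is individual privacy, meaning $\Pr(i\in W|Q_n)=\Pr(i\in W)$ for all $i$ and $n$, the capacity stays at $1-1/N$; see Section~\ref{sec:convleak}.
\end{remark}

\begin{theorem}\label{thm:side}
In the message model, let $(W,V)$ be uniform over disjoint pairs with $|W|=D$ and $|V|=M$, where $1\le M<K-D$. Require only that $I(W;Q_n)=0$ for every $n$, and let
\[
\beta\coloneqq1-\binom{K-M}{D}\Big/\binom KD.
\]
\begin{itemize}
\item[(i)] Suppose $\rho\ge D/(N-1)$. Then
\[
R^*\le\max\{1-1/N,\ \beta\},
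\]
with equality if $D<N$. For every $D$, we have $R^*>1-1/N$ if and only if $\beta>1-1/N$.
\item[(ii)] Suppose $\rho=0$. If $D\le\beta N$, then $R^*=\beta$. For $D=1$, the capacity is $M/K$ if $M\ge K/N$, and zero otherwise.
\end{itemize}
\end{theorem}

\begin{remark}
For one demand message and enough key, the capacity is $\max\{1-1/N,M/K\}$. If $V$ must also be private, the capacity is $1-1/N$ and a key is necessary for every $M\le K-2$~\cite{CWJ}. Both gains in Theorem~\ref{thm:side} therefore come from letting the servers learn about $V$.
\end{remark}

\section{Converse Proofs}

We first show that every valid sequence of schemes yields an admissible distribution of no larger cost. We then bound the cost in the three special settings.

\subsection{Lower Bounding the Download Cost}\label{sec:conv}

We use two lemmas. The first is an approximate form of the double Markov property~\cite{CK}. Estimates of this kind, and their extension to products by the chain rule, are known in the study of common information; see~\cite{MMRV}. We prove the form that we need.

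\begin{lemma}\label{lem:gk}
For every $\eta>0$ there is $\kappa(\eta)<\infty$ such that, for all $L$, all $B\subseteq\cT$, and every finite-valued $O$ jointly distributed with $X^L$,
\[
I(O;X^L|C_B^L)\le\eta L+\kappa(\eta)\sum_{t\in B}I(O;X^L|G_t^L).
\]
\end{lemma}

\begin{proof}
There are finitely many sets $B$, and the empty set is trivial. Fix $B\ne\emptyset$ and write $C=C_B$.

First let $L=1$. For a distribution $\mu$ on $\cX$ and a function $Z$ of $X$, put
\[
d_Z(\mu)\coloneqq\KL(\mu\|P)-\KL(\mu_Z\|P_Z),
\]
where $\mu_Z$ and $P_Z$ are the induced laws of $Z$. This function is continuous because $P$ is positive. By the chain rule for divergence, it is nonnegative, and it vanishes exactly when $\mu/P$ is constant on each level set of $Z$.

If $d_{G_t}(\mu)=0$ for all $t\in B$, then $\mu/P$ is constant along every edge, so $d_C(\mu)=0$. Hence $\sum_{t\in B}d_{G_t}$ is bounded away from zero on the compact set $\{d_C\ge\eta\}$. Since $d_C$ is bounded, some $\kappa$ satisfies
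\[
d_C\le\eta+\kappa\sum_{t\in B}d_{G_t}
\]
everywhere. The identity $I(O;X|Z)=\E[d_Z(P_{X|O})]$ gives the case $L=1$.

For general $L$, denote positions by superscripts in parentheses, and let $O_\ell^Z\coloneqq(O,X^{(<\ell)},Z^{(>\ell)})$. The chain rule and the independence of the positions give
\begin{equation}\label{eq:chain}
I(O;X^L|Z^L)=\sum_{\ell=1}^LI(O_\ell^Z;X^{(\ell)}|Z^{(\ell)}).
\end{equation}
Apply the case $L=1$ to each $O_\ell^C$. For $t\in B$, the variable $O_\ell^C$ is a function of $O_\ell^{G_t}$, so
\[
I(O_\ell^C;X^{(\ell)}|C^{(\ell)})\le\eta+\kappa\sum_{t\in B}I(O_\ell^{G_t};X^{(\ell)}|G_t^{(\ell)}).
\]
Summing over $\ell$ and using~\eqref{eq:chain} on both sides completes the proof.
\end{proof}

The second lemma concerns one realization of the queries. Split the entropy of each answer as $H(A_n(q_n))=L(c_n+e_n)$, where
\begin{equation}\label{eq:ce}
c_n\coloneqq\frac{I(A_n(q_n);X^L)}L,\quad e_n\coloneqq\frac{H(A_n(q_n)|X^L)}L.
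\end{equation}
These numbers depend on $q$ only through $q_n$.

\begin{lemma}\label{lem:cut}
For any scheme, any $t$ and $q$, any $B_1,\dots,B_N\subseteq\cT$, and any $J\subseteq[1:N]$, the right side of~\eqref{eq:cut} exceeds its left side, evaluated at~\eqref{eq:ce}, by at most
\[
\frac1LH(F_t^L|Y_t^L,A(q))+\frac1L\sum_{n\in J}I(A_n(q_n);X^L|C_{B_n}^L).
\]
\end{lemma}

\begin{proof}
Let $Z\coloneqq(Y_t,(C_{B_n})_{n\in J})$. Since $Z$ and $F_t$ are functions of $X$,
\begin{align}
&LH(F_t|Z)-H(F_t^L|Y_t^L,A(q))\nonumber\\
&\quad\le I(F_t^L;A(q)|Z^L)\label{eq:a}\\
&\quad\le H(A(q)|Z^L)-H(A(q)|X^L)\label{eq:b}\\
&\quad\le\sum_{n\in J}H(A_n(q_n)|C_{B_n}^L)+\sum_{n\notin J}H(A_n(q_n))\nonumber\\
&\qquad-L\max_ne_n,\label{eq:c}
\end{align}
where~\eqref{eq:a} holds because $Z$ includes $Y_t$; the right side of~\eqref{eq:b} equals $I(X^L;A(q)|Z^L)$; and~\eqref{eq:c} uses subadditivity for the first term and $H(A(q)|X^L)\ge H(A_n(q_n)|X^L)$ for the second. Now substitute $H(A_n(q_n))=L(c_n+e_n)$ and
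\[
H(A_n(q_n)|C_{B_n}^L)=Le_n+I(A_n(q_n);X^L|C_{B_n}^L).\qedhere
\]
\end{proof}

We now prove the converse of Theorem~\ref{thm:main}. Take a sequence of schemes that satisfies the three conditions and the key constraint.

\emph{Step 1: Labels.} By Fano's inequality and~\eqref{eq:security}, there is a positive $\delta=\delta_L\to0$ such that both $H(F_T^L|Y_T^L,A,T,Q)$ and $I(X^L;A|G_T^L,T,Q)$ are at most $\delta^2L$. Call $(t,q)$ \emph{good} if
\[
H(F_t^L|Y_t^L,A(q))\le\delta L,\quad I(X^L;A(q)|G_t^L)\le\delta L.
\]
Since $(T,Q)$ is independent of $(X^L,S)$, Markov's inequality shows that $(T,Q)$ is good with probability at least $1-2\delta$. Define $c_n$ and $e_n$ by~\eqref{eq:ce}, and let
\[
B_n\coloneqq\{t\in\cT:\ I(X^L;A_n(q_n)|G_t^L)\le\delta L\}.
\]
This set also depends only on $q_n$.

If $(t,q)$ is good, then $t\in B_n$ for all $n$. By Lemmas~\ref{lem:gk} and~\ref{lem:cut}, each inequality~\eqref{eq:cut} then holds up to the additive error
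\[
\zeta_L\coloneqq\delta+N\inf_{\eta>0}\big(\eta+\kappa(\eta)|\cT|\delta\big),
\]
which tends to zero.

We have $c_n\le h$ and $e_n\le H(S)/L$. Replace each $e_n$ by $\min\{e_n,h\}$. If at most one $e_n$ exceeded $h$, then $\sigma$ is unchanged. Otherwise the new $\sigma$ is at least $h$, and~\eqref{eq:cut} holds outright. Let $\Lambda_n$ be the resulting triple, which is a function of $Q_n$. By~\eqref{eq:ce},
\begin{equation}\label{eq:cost}
\E\sum_n(c_n+e_n)\le\frac1L\sum_nH(A_n|Q_n).
\end{equation}

\emph{Step 2: A limit.} The tuple $(T,(\Lambda_n,\pi_n)_{n})$ lies in a compact metric space that does not depend on $L$. Pass to a subsequence along which the download tends to its limit inferior and the law of this tuple converges weakly.

Fix $\zeta>0$. The tuples that satisfy $t\in\bigcap_nB_n$, $\max_ne_n\le\rho+\zeta$, and~\eqref{eq:cut} up to error $\zeta$ form a closed set whose probability tends to one. This set therefore has probability one in the limit. Letting $\zeta\to0$ shows that the limiting tuple is almost surely feasible. By~\eqref{eq:cost}, its cost is at most the limiting download.

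\emph{Step 3: Privacy.} For each scheme, each $t$, and each continuous function $\psi$,
\[
\E\big[(\mathbf 1\{T=t\}-\pi_n(t))\,\psi(\Lambda_n)\big]=0,
\]
because $\Lambda_n$ is a function of $Q_n$. This identity passes to the limit, where it gives $\Pr(T=\cdot\mid\Lambda_n)=\E[\pi_n|\Lambda_n]$. The limiting $\pi_n$ satisfy~\eqref{eq:privacy} by continuity. By Jensen's inequality, so do the posteriors given the labels. The limit is thus admissible, which proves the converse.

\subsection{Lower Bounding the Cost under Full Privacy}\label{sec:convfull}

In an admissible distribution, each $\Lambda_n$ is now independent of $T$. Hence $\Pr(t\notin B_n)=\Pr(t\notin B_n|T=t)=0$ for all $t$, and $B_n=\cT$ almost surely. Let $\bar c_n$ and $\bar e_n$ be the means of $c_n$ and $e_n$, which are also their means given $T=t$. Let $j$ maximize $\bar e_j$.

Use $\sigma\le\sum_{n\ne j}e_n$ in~\eqref{eq:cut}, take expectations given $T=t$, and maximize over $t$. The choices $J=\emptyset$ and $J=[1:N]$ give
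\[
\sum_n\bar c_n+\sum_{n\ne j}\bar e_n\ge H_0,\qquad\sum_{n\ne j}\bar e_n\ge H_1.
\]
The second inequality implies $\rho\ge\bar e_j\ge H_1/(N-1)$. Adding $\bar e_j$ to the first proves the converse of Theorem~\ref{thm:full}.

\subsection{Lower Bounding the Cost under Bounded Leakage}\label{sec:convleak}

Let $U_n$ be the core of $B_n$. By Remark~\ref{rem:core}, in the message model~\eqref{eq:cut} reads
\begin{equation}\label{eq:cutmsg}
\sum_{n\notin J}c_n+\sigma\ge\Big|W\setminus\bigcup_{n\in J}U_n\Big|.
\end{equation}
The choice $J=\emptyset$ gives $\sum_nc_n+\sigma\ge D$. The choice $J=[1:N]$ gives $(N-1)\max_ne_n\ge\sigma\ge(D-\sum_n|U_n|)^+$. Adding the resulting bounds and taking expectations,
\begin{equation}\label{eq:corebound}
\E\sum_n(c_n+e_n)\ge D+\frac{(D-\sum_n\E|U_n|)^+}{N-1}.
\end{equation}

Given a label with core $U$, the posterior of $W$ is supported on supersets of $U$. Its divergence from the prior is therefore at least $\log(1/\Pr(U\subseteq W))\ge s|U|$. Averaging gives $s\,\E|U_n|\le\epsilon$, and~\eqref{eq:leak} follows.

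For the full family, $\log(1/\Pr(U\subseteq W))=g(|U|)$. The function $g$ is increasing and convex, since $(K-i)/(D-i)$ exceeds one and increases with $i$. Thus $\E|U_n|\le g^{-1}(\epsilon)$, which proves the converse of Theorem~\ref{thm:leak}(iii).

Under individual privacy, no message has posterior probability one of being demanded. All cores are then empty, and~\eqref{eq:corebound} gives $R^*\le1-1/N$. Theorem~\ref{thm:full} attains this rate, as claimed in Remark~\ref{rem:indiv}.

\subsection{Lower Bounding the Cost with Side Information}\label{sec:convside}

In the setting of Theorem~\ref{thm:side}, the demand is uniform over all $D$-subsets given $\Lambda_n$, and $U_n\subseteq W\cup V$. Hence, almost surely, $|U_n\setminus W'|\le M$ for every $D$-subset $W'$. The maximum of the left side over $W'$ is $\min\{|U_n|,K-D\}$. Since $K-D>M$, we obtain $|U_n|\le M$, and so
\[
\Pr(W\cap U_n\ne\emptyset\mid\Lambda_n)\le\beta.
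\]

Apply~\eqref{eq:cutmsg} with $J=\{n:W\cap U_n=\emptyset\}$, for which its right side is $D$. Using $\sigma\le(1-1/N)\sum_ne_n$ and taking expectations,
\[
\beta\,\E\sum_nc_n+\Big(1-\frac1N\Big)\E\sum_ne_n\ge D.
\]
Thus $R^*\le\max\{1-1/N,\beta\}$, and $R^*\le\beta$ if $\rho=0$.

Finally, let $\rho=0$ and $D=1$, so that $\beta=M/K$. The choice $J=[1:N]$ forces $W\subseteq\bigcup_nU_n$ almost surely. By the union bound, an admissible distribution exists only if $NM/K\ge1$.

\section{Achievability Proofs}\label{sec:ach}

We turn an arbitrary admissible distribution into a scheme. The scheme combines random binning~\cite{SW,Cover} with the masked linear queries of~\cite{SJ2019,IH}. We use those queries with unequal answer lengths, so that no server needs to know the labels of the others.

\subsection{Achievable Scheme}

Let $\eta\coloneqq L^{-1/4}$ and $r\coloneqq N\lceil L(h+\eta)\rceil$. The scheme uses public hash functions with $r$-bit outputs, chosen in Section~\ref{sec:correct}. There is a function $\alpha_{n,B}$ of $C_B^L$ for each $n$ and $B$, and a function $\gamma_t$ of $F_t^L$ for each $t$. Every server can compute
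\[
\Gamma\coloneqq\big(\gamma_t(F_t^L)\big)_{t\in\cT}\in\mathbb F_2^{r|\cT|}.
\]
The key consists of independent uniform bits $S_1,S_2,\dots$, as many as the largest possible $m_n$ below.

A user of type $t$ draws labels from the admissible distribution given $T=t$, and sets
\[
k_n\coloneqq\lceil L(c_n+\eta)\rceil,\quad
m_n\coloneqq\begin{cases}\lceil L(e_n+\eta)\rceil,&e_n>0,\\0,&e_n=0.\end{cases}
\]
Let $j$ be the least index that maximizes $m_j$, and let $m\coloneqq\sum_{n\ne j}m_n\le r$. Match the $m$ pairs $(n,i)$ with $n\ne j$ and $1\le i\le m_n$, in lexicographic order, to the first $m$ bits of $\gamma_t(F_t^L)$. Let $w_{n,i}$ be the unit vector that selects the matched bit from $\Gamma$, and put $w_{j,i}\coloneqq0$.

The user draws independent uniform vectors $u_1,\dots,u_{m_j}\in\mathbb F_2^{r|\cT|}$ and sends
\[
Q_n=\big(B_n,\ k_n,\ m_n,\ (u_i+w_{n,i})_{i\le m_n}\big).
\]
Server $n$ returns the first $k_n$ bits of $\alpha_{n,B_n}(C_{B_n}^L)$, followed by the masked bits
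\[
\langle u_i+w_{n,i},\Gamma\rangle+S_i,\qquad1\le i\le m_n.
\]

\subsection{Proof of Optimality}

Server $n$ returns at most $L(c_n+e_n+2\eta)+2$ bits. The normalized expected download is thus at most the cost of the distribution plus $o(1)$. The key has at most $L(\min\{\rho,h\}+\eta)+1$ bits, and it is empty if $\rho=0$. Together with the next three subsections and the converse, this proves Theorem~\ref{thm:main}.

\subsection{Proof of Correctness}\label{sec:correct}

Subtracting the masked bits of server $j$ from those of the other servers gives the first $m$ bits of $\gamma_t(F_t^L)$. We have $m\ge L\sigma$. If $\sigma>0$, at least two of the $e_n$ are positive, so $m\ge L(\sigma+\eta)$.

Fix a feasible tuple, and let $\tau_J$ be the right side of~\eqref{eq:cut}. A \emph{candidate} is a sequence $f$ that has positive probability as a value of $F_t^L$ given the observed $Y_t^L$. Since $t\in B_n$, the pair $(f,Y_t^L)$ determines a value $C_n(f)$ of $C_{B_n}^L$. Call $f$ \emph{typical} if, for every $J$, its conditional probability given $Y_t^L$ and $(C_n(f))_{n\in J}$ is at least $2^{-L(\tau_J+\eta/2)}$. The user outputs a typical candidate that agrees with all the received hash bits.

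By Chebyshev's inequality, the true sequence is atypical with probability $O(1/(L\eta^2))=O(L^{-1/2})$. The constant is uniform, because there are finitely many choices of $(t,B_1,\dots,B_N,J)$.

Now choose all the hash functions independently and uniformly at random. For a wrong candidate $f$, let $J$ be the set of $n$ for which $C_n(f)$ equals the true $C_{B_n}^L$. At most $2^{L(\tau_J+\eta/2)}$ typical candidates have a given $J$.

If $J=[1:N]$ and $\sigma=0$, then~\eqref{eq:cut} gives $\tau_J=0$, so no wrong candidate has this $J$. In every other case,~\eqref{eq:cut} gives
\[
m+\sum_{n\notin J}k_n\ge L(\tau_J+\eta).
\]
The left side counts hash bits whose inputs differ between $f$ and the true sequence. Hence $f$ agrees with all the hash bits with probability at most $2^{-L(\tau_J+\eta)}$.

The error probability is therefore at most $O(L^{-1/2})+2^{N-L\eta/2}$, uniformly over feasible tuples. The same bound holds after averaging over the type and the labels, so some fixed choice of hash functions attains it.

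\subsection{Proof of Privacy}

Given the type and all the labels, the $m_n$ vectors in $Q_n$ are independent and uniform. The rest of $Q_n$ is a function of $\Lambda_n$. Thus $T-\Lambda_n-Q_n$ is a Markov chain, and $\pi_n$ is the conditional expectation of $\Pr(T=\cdot\mid\Lambda_n)$ given $Q_n$. Admissibility and Jensen's inequality give~\eqref{eq:privacy}.

\subsection{Proof of Security}

Condition on $(T,Q)$. The masked bits of server $j$ use distinct key bits, so they are uniform and independent of $X^L$. Every other masked bit is the sum of one of them and a function of $F_T^L$. Every unmasked bit is a function of some $C_{B_n}^L$, and hence of $G_T^L$, because $T\in B_n$. The answers are thus a function of $G_T^L$ and of bits independent of $X^L$. Security is perfect.

\subsection{Label Distributions for the Closed Forms}\label{sec:labels}

\emph{Theorem~\ref{thm:full}.} Give every server the constant label
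\[
\Big(\cT,\ \frac{H_0-H_1}N,\ \frac{H_1}{N-1}\Big).
\]
Then $\sigma=H_1$, which gives~\eqref{eq:cut} for $J\ne\emptyset$. For $J=\emptyset$ the left side is $H_0$. The cost is $H_0+H_1/(N-1)$.

In the remaining constructions we write a label as $(U,c,e)$ with $U\subseteq W\cup V$, and take $B$ to be the set of all types $(W',V')$ with $U\subseteq W'\cup V'$. The core of $B$ contains $U$, and $B$ is a function of $U$. It therefore suffices to check~\eqref{eq:cutmsg} and privacy with $U$ itself.

\emph{Theorem~\ref{thm:leak}.} For disjoint sets $U_1,\dots,U_N\subseteq W$ of total size $k$, use the labels
\begin{equation}\label{eq:disjoint}
\Big(U_n,\ |U_n|,\ \frac{D-k}{N-1}\Big).
\end{equation}
They satisfy~\eqref{eq:cutmsg} with equality, and $\sum_n(c_n+e_n)=D+(D-k)/(N-1)$. It remains to choose the sets.

For part (ii), let $a\coloneqq\epsilon/(s|U^*|)\le1/N$. Independently of $W$, select at most one server, each with probability $a$. The selected server receives a set chosen uniformly among the images of $U^*$ under the group that lie in $W$. The others receive the empty set.

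By transitivity, every candidate demand contains the same positive number of these images. The posterior of the selected server is thus uniform on the demands that contain its set, and its divergence from the prior is $s|U^*|$. The posterior of an unselected server is the prior. The leakage to each server is $as|U^*|=\epsilon$. Also $\E k=Na|U^*|=N\epsilon/s$, so the cost matches~\eqref{eq:leak}.

For part (iii), let $x\coloneqq\min\{g^{-1}(\epsilon),D/N\}$. Draw $\theta$ uniformly from $[0,1)$, independently of $W$. Choose disjoint subsets of $W$ uniformly with sizes
\[
|U_n|=\lfloor nx+\theta\rfloor-\lfloor(n-1)x+\theta\rfloor.
\]
The sizes sum to $\lfloor Nx+\theta\rfloor\le D$. Each lies in $\{\lfloor x\rfloor,\lceil x\rceil\}$ and has mean $x$. Given the label~\eqref{eq:disjoint}, the demand is uniform among the supersets of $U_n$, so the leakage is $\E g(|U_n|)=g(x)\le\epsilon$. The cost is $D+(D-Nx)/(N-1)$, as required.

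\emph{Theorem~\ref{thm:side}.} Note that $0<\beta<1$. Fix an integer $d$ with $1\le d\le\min\{D,\beta N\}$, and put $e\coloneqq(D-d)/(N-1)$. Independently of the type, draw $z\in\{\lfloor d/\beta\rfloor,\lceil d/\beta\rceil\}$ with mean $d/\beta$, so that $d\le z\le N$. Choose $z$ \emph{active} servers uniformly, and choose $d$ of them uniformly to be \emph{useful}. An inactive server gets the label $(\emptyset,0,e)$. An active server gets $(U_n,1,e)$, with $U_n$ defined as follows.

If the server is not useful, then $U_n=V$. Assign distinct indices $i_n\in W$ to the useful servers uniformly at random. Let $\nu$ be the law of the size of the intersection of a fixed $D$-subset with a uniform $M$-subset of $[1:K]$, so that $\nu(0)=1-\beta$. For each useful server, draw $l$ independently from $\nu$ conditioned on $l\ge1$. Form $U_n$ from $i_n$, a uniform $(l-1)$-subset of $W\setminus\{i_n\}$, and a uniform $(M-l)$-subset of $V$.

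A given server is active with probability $d/(\beta N)$ and useful with probability $d/N$. Given that it is active, it is therefore useful with probability $\beta$, and $|U_n\cap W|$ has law $\nu$. Given also $W$ and this size, the sets $U_n\cap W$ and $U_n\setminus W$ are independent and uniform, because $V$ is uniform outside $W$. Hence $U_n$ is a uniform $M$-subset of $[1:K]$ for every value of $W$. This proves privacy.

If $J$ contains exactly $d'$ useful servers, the left side of~\eqref{eq:cutmsg} is at least $(d-d')+(D-d)=D-d'$. The right side is at most $D-d'$, because the indices $i_n$ are distinct. The labels are thus feasible, and their cost is
\begin{equation}\label{eq:sidecost}
\frac d\beta+\frac{N(D-d)}{N-1}.
\end{equation}

If $D\le\beta N$, the choice $d=D$ gives rate $\beta$ with $e=0$. This completes part (ii). For part (i), the constant labels $(\emptyset,0,D/(N-1))$ always give rate $1-1/N$. If $\beta>1-1/N$, we may take $d=\min\{D,N-1\}$. Then~\eqref{eq:sidecost} is strictly less than $ND/(N-1)$, and it equals $D/\beta$ when $D<N$.

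\section{An Illustrative Example}

We illustrate Theorem~\ref{thm:side} with $N=2$, $K=6$, $D=1$, and $M=4$, for which $\beta=2/3$. Here each hash can be a plain sum, so the scheme works with $L=1$ and zero error. Sums of a demand message and side information were used for single-server PIR in~\cite{Kadhe}.

Denote the messages by $a,b,c,d,e,f$, and suppose that the user wants $a$ and holds $b,c,d,e$. The user picks one server uniformly and asks it for the sum of $a$ and three uniformly chosen side-information messages. With probability $1/2$, it also asks the other server for $b+c+d+e$. Table~\ref{tab:ex} lists the answers when the three chosen messages are $b,c,d$.

\begin{table}[t]
\centering
\caption{Answers for demand $a$ and side information $b,c,d,e$}
\label{tab:ex}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Probability & Server 1 & Server 2\\
\hline\hline
$1/4$ & $a+b+c+d$ & none\\
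\hline
$1/4$ & none & $a+b+c+d$\\
\hline
$1/4$ & $a+b+c+d$ & $b+c+d+e$\\
\hline
$1/4$ & $b+c+d+e$ & $a+b+c+d$\\
\hline
\end{tabular}
\end{table}

The user recovers $a$ by subtracting its side information. No answer involves $f$, so the scheme is secure without a key.

A given server is asked for a sum containing the demand with probability $1/2$, and for a sum not containing it with probability $1/4$. A requested sum therefore contains the demand with probability $2/3$. By symmetry, each of its four messages is the demand with probability $1/6$, and so is each of the other two. The demand is thus private.

The expected download is $3/2$, so the rate is $2/3$. By Theorem~\ref{thm:side}, no amount of shared randomness improves it. If the side information had to be private as well, Theorem~\ref{thm:full} would give rate $1/2$ and require a key as long as a message.

\section{Open Problems and Future Directions}

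Theorem~\ref{thm:main} covers every instance of the model, but we have closed forms only in the cases stated. Two natural remaining cases are Theorem~\ref{thm:side} above its threshold with $D\ge N$, and Theorem~\ref{thm:leak} for non-transitive families. In both, adapting the answer lengths to the cores can itself leak information.

Our general scheme uses long blocks and long queries, and its error probability is vanishing but need not be zero. The least subpacketization and upload needed to approach~\eqref{eq:main} remain to be found.

The converse uses the independence of the queries from the database. It does not cover interactive schemes or queries that depend on the value of the side information, and we do not know whether these can do better under relaxed privacy.

Finally, the capacity of SPIR with independent messages and full privacy is known for arbitrary collusion patterns~\cite{CLK}. Under relaxed privacy, a coalition may know a common part that none of its members knows, so one label per server may no longer suffice. Finding the analogue of~\eqref{eq:main} for colluding servers is open.

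\end{document}
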